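# *SURVEY PROPAGATION APPROXIMATES THE CORRESPONDENCE CHROMATIC NUMBER OF $K_{t,t}$-FREE GRAPHS*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q_{SP}(G)$ be the least number of colors for which color-symmetric Survey Propagation (SP) on a graph $G$, started from fully frozen messages, converges to its trivial solution. We prove that on graphs with no $K_{t,t}$ subgraph, in particular on all graphs of girth at least five, $q_{SP}$ equals the correspondence chromatic number up to a factor depending only on $t$. Nothing is assumed about the size or the degrees of the graph. This gives a polynomial-time constant-factor approximation of the correspondence chromatic number of these graphs. On the graphs excluding a fixed subgraph $F$, the equivalence holds if and only if $F$ is bipartite.

## I. INTRODUCTION

In this paper we ask what the Survey Propagation equations of Braunstein, Mézard, Weigt and Zecchina [1] say about a single graph which is not random. For coloring, these equations always have a trivial solution, in which every variable is in the joker state. In [1] the appearance of a second solution is read as the onset of clustering, and an instance whose surveys collapse to the trivial solution is treated as under-constrained. These readings were intended for random instances. So were the later computations of the onset [2, 3] and the recent rigorous work on SP thresholds, such as [4]. On a fixed instance, SP is known to be a form of Belief Propagation for a larger model [5], but this does not tell us which property of the instance the collapse detects.

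That property cannot be ordinary colorability, because SP behaves identically on a graph and on its bipartite double cover. The color-symmetric equations also do not change when the constraint $s_u\neq s_v$ is replaced by $s_u\neq\pi(s_v)$, with an arbitrary permutation $\pi$ on each edge. The natural candidate is therefore the number of colors that suffices for *every* choice of permutations. This is the correspondence (or DP) chromatic number $\chi_{DP}$ of Dvořák and Postle [6].

We show that, up to a constant factor, this is the answer on every graph excluding a fixed bipartite subgraph. The constant cannot be removed: for large $q$, the surveys can collapse with $q$ colors on a graph of large girth whose chromatic number is almost $2q$. The hypothesis cannot be removed either: they can collapse on a bipartite graph whose $\chi_{DP}$ is at least of order $q\ln\ln q$.

The closest earlier result is due to Bernshteyn [7]. He proved that average degree $d$ forces $\chi_{DP}=\Omega(d/\ln d)$, and that this is the right order for *regular* triangle-free graphs. In terms of the maximum degree $\Delta$, the bound $O(\Delta/\ln\Delta)$ is known when a bipartite graph is excluded [8], and has been announced for any excluded subgraph [9]. For irregular graphs, the degeneracy $d$ only places $\chi_{DP}$ between $\Omega(d/\ln d)$ and $d+1$, and both ends occur at any girth [7, 10].

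The improvements on $d+1$ known to us either concern fractional colorings [11, 12] or limit the number $n$ of vertices [13, 14]. For instance, [13] gives $\chi=O(d/\ln(d/\ln n))$ for triangle-free graphs with $n\le 2^{cd}$, where $c$ is a small constant. We know of no earlier result that determines $\chi_{DP}$ within a constant factor for all graphs of large girth.

Sec. II contains the definitions, the precise statements, and a sparsity condition that links SP to coloring. Sec. III shows that SP tests this condition. Sec. IV shows that a sparse $K_{t,t}$-free graph can be colored. The two examples are built in Sec. V.

## II. GENERALITIES

### A. Coloring with permutations

Graphs are finite and simple, and excluded subgraphs need not be induced. We write $[q]=\{1,\dots,q\}$. For a vertex set $U$, we let $d_U(v)$ be the number of neighbors of $v$ in $U$, and $e(U)$ the number of edges inside $U$.

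**Definition II.1.** A **$q$-instance** on $G$ assigns to each ordered pair of adjacent vertices a permutation $\pi_{vu}$ of $[q]$, with $\pi_{uv}=\pi_{vu}^{-1}$. A **solution** is a choice of colors $s_v\in[q]$ with $s_u\ne\pi_{vu}(s_v)$ on every edge. The number $\chi_{DP}(G)$ is the least $q$ for which every $q$-instance has a solution.

Every instance with more than $\chi_{DP}(G)$ colors also has a solution, as one sees by ignoring the extra colors. The ordinary chromatic number satisfies $\chi\le\chi_{DP}$.

### B. Symmetric surveys

A color-symmetric survey from $v$ to $u$ is described by one number $\rho_{v\to u}\in[0,1]$. The warning is null with probability $1-\rho_{v\to u}$, and otherwise forbids a uniformly random color.

The update is most easily written with balls and boxes. Given $r=(r_1,\dots,r_m)\in[0,1]^m$, throw ball $i$ with probability $r_i$ into a uniformly random one of $q$ boxes, independently for different $i$. Put $|r|=\sum_i r_i$ and
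$$
P_q(r)=\Pr(\text{no box is empty}),\qquad
f_q(r)=\frac{\Pr(\text{exactly one box is empty})}{\Pr(\text{some box is empty})}.
$$
The function $P_q$ is nondecreasing in each $r_i$. We write $1^m$ for the all-ones vector and $P_q(m)=P_q(1^m)$.

**Definition II.2.** For $q\ge3$, the **SP map** is
$$
(\Lambda_q\rho)_{v\to u}=f_q\big((\rho_{y\to v})_{y\sim v,\ y\ne u}\big).
$$
The surveys **collapse** with $q$ colors if the iterates of $\Lambda_q$, started from the fully frozen state $\rho\equiv1$, tend to $0$. The least such $q$ is $q_{SP}(G)$.

These are the equations of [1, Sec. IV] restricted to $\eta^1=\dots=\eta^q=\rho/q$. Empty boxes are allowed colors, and the denominator of $f_q$ excludes contradictory fields. All surveys in this paper are symmetric.

### C. Results

Put $\|\rho\|=\sum_v\max_{u\sim v}\rho_{v\to u}$, where an empty maximum is zero.

**Theorem II.3.** *Let $G$ be any graph with $\chi_{DP}(G)\le k$, where $k\ge2$. If $q>20k$, then $\|\Lambda_q\rho\|\le\frac12\|\rho\|$ for every $\rho$.*

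**Theorem II.4.** *For each $t\ge2$ there is a constant $C_t$ with the following property. Let $G$ be $K_{t,t}$-free and let $q\ge3$. Suppose that $0$ is the only fixed point of $\Lambda_q$, or that some iterate of the fully frozen state has all its entries below $1/2$. Then $\chi_{DP}(G)\le C_tq$.*

For $q$ large in terms of $t$, the proof gives $\chi_{DP}(G)\le 11520\,tq$. We have not optimized the constants.

**Theorem II.5.**

*(a) For every $g$, every $\delta>0$ and all sufficiently large $q$, there is a graph of girth at least $g$ with $\chi\ge(2-\delta)q$ whose surveys collapse with $q$ colors.*

*(b) For all sufficiently large $q$, there is a bipartite graph with $\chi_{DP}\ge\frac1{12}q\ln\ln q$ whose surveys collapse with $q$ colors.*

**Corollary II.6.**

*(a) Every $K_{t,t}$-free graph with at least one edge satisfies*
$$
\frac{q_{SP}(G)-1}{20}\le\chi_{DP}(G)\le C_t\,q_{SP}(G).
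$$

*(b) For these graphs, an integer satisfying the same two inequalities as $q_{SP}(G)$ can be computed in deterministic polynomial time.*

*(c) For a fixed graph $F$, the ratio $\chi_{DP}/q_{SP}$ is bounded on $F$-free graphs if and only if $F$ is bipartite.*

### D. Balls and boxes

We use the negative association of occupation numbers [15]: for independent balls, increasing events that depend on disjoint sets of boxes hold together with probability at most the product of their probabilities.

**Lemma II.7.** *Let $q\ge3$ and $k\ge2$.*

*(a) $P_{q-1}(2r/3)\le f_q(r)\le qP_{q-1}(r)$.*

*(b) $1-ke^{-|r|/k}\le P_k(r)\le\big(1-e^{-|r|/(k-1)}\big)^k\le\exp\big(-ke^{-|r|/(k-1)}\big)$.*

*(c) If $L=\lfloor(q-1)/k\rfloor\ge20$ and $|r|\le\frac14Lk\ln k$, then $f_q(r)\le P_k(r/20)/(4\ln k)$.*

*(d) If $j\ge1$ and $m\ge4jk$, then $P_k(m)\ge\frac12\exp(-2ke^{-j})$.*

*Proof.* (a) Let $E$ be the event that box 1 is empty. Given $E$, the balls are independent, and ball $i$ is thrown into one of the other boxes with probability
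$$
r_i'=r_i\,\frac{q-1}{q-r_i}\in[2r_i/3,\,r_i].
$$
The numerator of $f_q$ equals $q\Pr(E)P_{q-1}(r')$. The denominator lies between $\Pr(E)$ and $q\Pr(E)$.

(b) A given box is empty with probability $\prod_i(1-r_i/k)$, which lies between $e^{-|r|/(k-1)}$ and $e^{-|r|/k}$. Apply the union bound and negative association.

(c) Among $q-1$ boxes choose $L$ disjoint groups of size $k$. Each group is covered with probability at most $P_k(r/L)$, and $P_k(r/L)\le e^{-\sqrt k}$ by (b). Since $q\le(L+1)k$, part (a) and negative association give
$$
f_q(r)\le qP_k(r/L)^L\le(L+1)k\,e^{-(L-1)\sqrt k}\,P_k(r/20).
$$
Finally, $4(L+1)k\ln k\le4(L+1)e^{2\sqrt k}\le e^{(L-1)\sqrt k}$.

(d) Put independent Poisson$(j)$ numbers of balls into the boxes. No box is empty with probability $(1-e^{-j})^k\ge\exp(-2ke^{-j})$. Given this event, the total number of balls has mean $kj/(1-e^{-j})\le2jk$, so it is at most $m$ with probability at least $1/2$.

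Conditioned on their total number alone, the balls are independent and uniform. Hence the probability of covering all boxes with a total of at most $m$ is at most $P_k(m)$. ∎

### E. Sparse graphs

Let $\psi_k(m)=-\ln(1-P_k(m))$. This function is nondecreasing, and by Lemma II.7(b)
$$
\psi_k(m)\ge P_k(m),\qquad \psi_k(m)\ge m/k-\ln k. \tag{1}
$$

**Definition II.8.** For $k\ge2$, a graph $G=(V,E)$ is **$k$-sparse** if
$$
\sum_{v\in V}\psi_k(d_U(v))\le2|U|\ln k\qquad\text{for all }U\subseteq V. \tag{2}
$$

The sum includes the vertices outside $U$. Thus (2) excludes dense subgraphs, and it also excludes very unbalanced bipartite subgraphs of lower density. The next lemma is the first-moment argument of [7], with the outside vertices counted as in [16].

**Lemma II.9.** *If $\chi_{DP}(G)\le k$ and $k\ge2$, then $G$ is $k$-sparse.*

*Proof.* Choose the permutations independently and uniformly. Count the colorings of $U$ that satisfy the edges inside $U$ and leave some color available at every other vertex. There is always at least one, so taking expectations gives
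$$
1\le k^{|U|}(1-1/k)^{e(U)}\prod_{v\notin U}\big(1-P_k(d_U(v))\big).
$$
Since $(1-1/k)^m\le1-P_k(m)$, we have $(1-1/k)^{2e(U)}\le\prod_{v\in U}(1-P_k(d_U(v)))$. Squaring the displayed inequality therefore gives
$$
1\le k^{2|U|}\prod_{v\in V}\big(1-P_k(d_U(v))\big),
$$
which is (2). ∎

## III. SURVEY PROPAGATION AND SPARSITY

### A. Collapse of the surveys

Theorem II.3 follows from Lemma II.9 and the next statement.

**Proposition III.1.** *If $G$ is $k$-sparse and $q>20k$, then $\|\Lambda_q\rho\|\le\frac12\|\rho\|$ for every $\rho$.*

*Proof.* Form a random set $U$ by including each vertex $v$ independently with probability $\max_u\rho_{v\to u}$. We claim that
$$
4\ln k\cdot(\Lambda_q\rho)_{v\to u}\le\mathbb E\,\psi_k(d_U(v)). \tag{3}
$$
Let $r$ be the vector of surveys entering this update. The number $M$ of balls thrown under $r$ is stochastically dominated by $d_U(v)$.

If $|r|\ge5k\ln k$, then (1) gives $\mathbb E\psi_k(M)\ge4\ln k$, which suffices. Otherwise Lemma II.7(c) and (1) give
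$$
4\ln k\cdot f_q(r)\le P_k(r)=\mathbb EP_k(M)\le\mathbb E\psi_k(M).
$$
This proves (3). Now maximize over $u$, sum over $v$, and use (2) together with $\mathbb E|U|=\|\rho\|$. ∎

### B. Self-sustaining sets

The converse rests on the fact that the increments of $\psi_k$ are given by the SP update. One further ball completes a cover precisely when one box was empty and the ball lands in it. Hence, for $k\ge3$,
$$
\psi_k(m+1)-\psi_k(m)=-\ln\big(1-f_k(1^m)/k\big)\le 2f_k(1^m)/k. \tag{4}
$$

**Proposition III.2.** *Let $q\ge3$ and suppose that $G$ is not $24q$-sparse. Then there is a survey $\underline\rho$, with some entry equal to $1/2$, such that $\Lambda_q$ maps the box $\{\rho:\underline\rho\le\rho\le1\}$ into itself.*

*Proof.* Put $k=24q$ and let $U$ be an inclusion-minimal set violating (2). It is nonempty. For each $u$ with $d_U(u)\ge1$ put $\beta_u=f_k(1^{d_U(u)-1})$. For $v\in U$, comparing $U$ with $U\setminus\{v\}$ and using (4) gives
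$$
\sum_{u\sim v}\beta_u>k\ln k. \tag{5}
$$
In particular, $v$ has a neighbor. Define the box by the conditions
$$
\rho_{v\to u}\ge\tfrac12,\qquad \rho_{u\to v}\ge\tfrac12\beta_u\qquad(v\in U,\ u\sim v).
$$

Consider first the update of $v\to u$. By (5), its inputs satisfy $|r|\ge\frac12(k\ln k-1)\ge\frac32q\ln(2q)$. Lemma II.7(a,b) gives
$$
f_q(r)\ge1-qe^{-2|r|/(3q)}\ge\tfrac12.
$$

Now consider the update of $u\to v$. It has $m=d_U(u)-1$ inputs from $U$, each at least $1/2$. With $\nu=q-1$, its output is therefore at least $P_\nu(1^m/3)$.

If $m\ge6\nu\ln\nu$, this is at least $1-1/\nu\ge\frac12\ge\frac12\beta_u$. Otherwise apply Lemma II.7(c) with $(k,\nu)$ in place of $(q,k)$, noting that $\lfloor(k-1)/\nu\rfloor\ge24$. It gives
$$
\beta_u=f_k(1^m)\le P_\nu(1^m/20)\le P_\nu(1^m/3).\qquad∎
$$

The box contains the fully frozen state and all its iterates. By Brouwer's theorem it also contains a fixed point, which is nonzero. So either hypothesis of Theorem II.4 implies that $G$ is $24q$-sparse.

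## IV. DECIMATION OF A SPARSE GRAPH

This section proves the following statement.

**Theorem IV.1.** *For every $t\ge2$ and all sufficiently large $k$, every $k$-sparse $K_{t,t}$-free graph has $\chi_{DP}\le480\,tk$.*

We fix the variables one at a time, choosing each color according to weights updated in the manner of Johansson [17] and of [11, 12]. The difficulty is that a vertex may have any number of later neighbors. Sparsity will let us order the vertices so that this number is large only for those later neighbors whose weights are still very well concentrated.

Throughout the section $k$ is large in terms of $t$, and
$$
\varepsilon=\frac1{20t},\quad Q=480\,tk,\quad b=4k,\quad D=6k\ln k,\quad J=\lfloor D/b\rfloor,\quad K=k^{3\varepsilon},\quad z=\lceil k^{1-4\varepsilon}\rceil.
$$
Thus $\varepsilon\le1/40$, $\varepsilon Q=6b$, $J\le\frac32\ln k$ and $e^{2\varepsilon J}\le K$.

### A. The order of the variables

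Given an order of the vertices, the earlier neighbors of $v$ are its *parents* and the later ones are its *children*. List the parents in order and cut the list into consecutive *blocks* $B_0(v),B_1(v),\dots$ of size $b$, the last possibly smaller. Parents outside $B_0(v)$ are called *regular*.

**Lemma IV.2.** *A $k$-sparse graph has an order in which every vertex has at most $D$ parents, and in which, for all $x$ and all $j\ge1$,*
$$
\#\{v:x\in B_j(v)\}\le k^2\exp(2ke^{-j}). \tag{6}
$$

*Proof.* We build the order from its end. Let $U$ be the set of vertices not yet placed. By induction, $d_U(v)\le D$ for all $v\notin U$.

By (1) and (2), the graph induced on $U$ has average degree at most $3k\ln k$. So at least half of the vertices $x\in U$ have $d_U(x)\le D$.

By (1), (2) and Lemma II.7(d), the number of vertices $v$ with $d_U(v)\ge jb$ is at most $4|U|\ln k\cdot\exp(2ke^{-j})$. Let $n_j(x)$ count those that lie outside $U$ and are adjacent to $x$. Then
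$$
\sum_{x\in U}\sum_{j=1}^Jn_j(x)\exp(-2ke^{-j})\le4JD|U|\ln k.
$$
Hence some $x$ with $d_U(x)\le D$ has inner sum at most $8JD\ln k\le k^2$. Place it last in $U$. If $x\in B_j(v)$, then $v\notin U$ and $jb<d_U(v)\le D$, so (6) follows. ∎

### B. A local lemma for martingales

Each random choice will depend on the whole past, so the usual Lovász Local Lemma does not apply. We use instead the rounding argument of Harvey, Srivastava and Vondrák [18, Sec. 4] for Shearer's lemma [19], applied to exponential supermartingales. We include a full proof of the form we need.

**Lemma IV.3.** *Consider a random process with finitely many steps, each with finitely many outcomes, and a finite family $(Y_A)_{A\in\mathcal A}$ of martingales starting at $0$. Suppose that, given the past, the increment of $Y_A$ at step $x$ lies in an interval of length $\ell_{A,x}$, where these lengths are fixed in advance. Suppose also that each support $S_A=\{x:\ell_{A,x}>0\}$ has between $1$ and $N$ elements. For thresholds $\tau_A>0$, put*
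$$
\alpha_A=\exp\Big(-2\tau_A^2\Big/\sum_x\ell_{A,x}^2\Big).
$$
*If $\sum_{A:\,x\in S_A}\alpha_A\le1/(4N)$ for every step $x$, then with positive probability all final values satisfy $Y_A<\tau_A$.*

*Proof.* Put $\lambda_A=4\tau_A/\sum_x\ell_{A,x}^2$ and
$$
M_A(i)=\exp\Big(\lambda_A(Y_A(i)-\tau_A)+\tfrac18\lambda_A^2\sum_{x>i}\ell_{A,x}^2\Big).
$$
By Hoeffding's lemma, $M_A$ is a supermartingale. It starts at $\alpha_A$ and changes only at steps in $S_A$. It suffices to find a trajectory of positive probability on which every $M_A$ stays below 1.

For $m\in[0,\infty)^{\mathcal A}$ and $\mathcal B\subseteq\mathcal A$, let
$$
Z_{\mathcal B}(m)=\sum_I\prod_{A\in I}(-m_A),
$$
where $I$ runs over the subfamilies of $\mathcal B$ with pairwise disjoint supports. Call $m$ *safe* if every $Z_{\mathcal B}(m)$ is positive. Taking singletons shows that a safe vector has all its entries below 1.

Let $A_1,\dots,A_p$ be the members other than $A$ whose supports meet $S_A$, and let $\Gamma(A)=\{A,A_1,\dots,A_p\}$. Put $\omega(A,\mathcal B)=Z_{\mathcal B}/Z_{\mathcal B\setminus\{A\}}$, which equals 1 if $A\notin\mathcal B$. For $A\in\mathcal B$, the identity $Z_{\mathcal B}=Z_{\mathcal B\setminus\{A\}}-m_AZ_{\mathcal B\setminus\Gamma(A)}$ reads
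$$
\omega(A,\mathcal B)=1-\frac{m_A}{\prod_{i=1}^p\omega\big(A_i,\ \mathcal B\setminus\{A,A_1,\dots,A_{i-1}\}\big)}. \tag{7}
$$

*The initial vector is safe.* We have $\sum_{A'\in\Gamma(A)}\alpha_{A'}\le1/4$. Induction on $|\mathcal B|$ gives $Z_{\mathcal B}>0$ and $\omega(A,\mathcal B)\ge1-2\alpha_A$, because the product in (7) is then at least $1/2$.

*Monotonicity.* For a safe vector, all the ratios $\omega$ lie in $(0,1]$. Induction on $|\mathcal B'|$ in (7) then gives $\omega(A,\mathcal B)\ge\omega(A,\mathcal B')$ whenever $\mathcal B\subseteq\mathcal B'$.

*Safety can be kept.* Suppose that the vector $m$ of current values is safe before step $x$, and let $m'$ be the random vector after that step. Only the entries in $\mathcal K=\{A:x\in S_A\}$ change, and each $I$ contains at most one member of $\mathcal K$. Therefore
$$
Z_{\mathcal B}(m')=Z_{\mathcal B\setminus\mathcal K}(m)\Big(1-\sum_{A\in\mathcal B\cap\mathcal K}m'_A\theta_A(\mathcal B)\Big),
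\qquad
\theta_A(\mathcal B)=\frac{Z_{\mathcal B\setminus\Gamma(A)}(m)}{Z_{\mathcal B\setminus\mathcal K}(m)}.
$$
Since $\mathcal K\subseteq\Gamma(A)$, the quantity $1/\theta_A(\mathcal B)$ is a telescoping product of ratios $\omega$. Monotonicity gives $\theta_A(\mathcal B)\le\theta_A(\mathcal A)$.

The same identity with $m$ in place of $m'$ shows that $\sum_{A\in\mathcal K}m_A\theta_A(\mathcal A)<1$. As $\mathbb Em'_A\le m_A$, some outcome of positive probability has $\sum_{A\in\mathcal K}m'_A\theta_A(\mathcal A)<1$. For that outcome $m'$ is safe. ∎

### C. Weights

Fix a $Q$-instance and the order of Lemma IV.2. Each color $c$ of each vertex $v$ has a weight $w_v(c)$, initially 1. The vertices are processed in order, and step $x$ has three parts.

1. If $W_x=\sum_cw_x(c)<Q/2$, the process halts and later steps do nothing. Otherwise put $p_x(c)=w_x(c)/W_x$.

2. For each child $v$ with $x\in B_j(v)$ and $j\ge1$, *discard* every color $c$ of $v$ whose *exposure*
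$$
\sum_{y\in B_j(v),\ y\le x}p_y(\pi_{vy}c)
$$
exceeds $\varepsilon$. To discard $c$ is to set $w_v(c)=0$.

3. Draw $s_x$ from $p_x$. For each child $v$, set $w_v(\pi_{xv}s_x)=0$. If $x$ is a regular parent of $v$, also divide every $w_v(c)$ by $1-p_x(\pi_{vx}c)$.

A color in conflict with a parent has weight zero. So if the process never halts, it produces a solution.

We check by induction that all weights are at most $K$. As long as this holds, $p_x(c)\le2K/Q\le1/2$, so each factor $1/(1-p)$ is at most $e^{2p}$. A color of nonzero weight has exposure at most $\varepsilon$ in each block of regular parents. Its weight during block $j$ is therefore at most $e^{2\varepsilon j}\le K$.

If $x$ is a regular parent of $v$, let $\Delta_x(v,c)$ be the change of $w_v(c)$ in part 3 of step $x$. Otherwise, and after a halt, let it be zero. For $x\in B_j(v)$ with $j\ge1$, and with $a=\pi_{vx}c$,
$$
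\Delta_x(v,c)=\frac{w_v(c)}{1-p_x(a)}\,\big(p_x(a)-\mathbf 1[s_x=a]\big).
$$
Here $w_v(c)$ is the weight after part 2. The fraction is determined by the past and lies in $[0,e^{2\varepsilon j}]$. Consequently:

- $\Delta_x(v,c)$ has conditional mean zero and is at most $2K^2/Q$;
- for any set $R$ of colors, $\sum_{c\in R}\Delta_x(v,c)$ lies, given the past, in an interval of length $e^{2\varepsilon j}$.

Every change of a weight that is not recorded by some $\Delta_x$ is a decrease.

### D. Two families of martingales

We apply Lemma IV.3 with $N=k^3$. Martingales with empty support vanish identically and are omitted.

*Loss of weight.* For each $v$ and $1\le j\le J$, let
$$
Y_{v,j}=-\sum_{x\in B_j(v)}\sum_c\Delta_x(v,c),\qquad\text{with threshold }\tau_j=\tfrac1{16}Qe^{-j/4}.
$$
The support has at most $b$ steps, and
$$
\alpha\le\exp\Big(-\frac{2\tau_j^2}{be^{4\varepsilon j}}\Big)\le\exp(-4ke^{-0.6j}).
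$$
By (6), the total $\alpha$ of those martingales of this family whose support contains a given step is at most
$$
\sum_{j=1}^Jk^2\exp\big(2ke^{-j}-4ke^{-0.6j}\big)\le Jk^2\exp(-2k^{0.1}). \tag{8}
$$

*Exposure.* Fix $v$ and $1\le j\le J$. Call a vertex *heavy* if it has more than $k^{1-15\varepsilon}$ neighbors in $B_j(v)$, and *light* otherwise. A similar distinction is used in [8].

Any $t$ vertices of $B_j(v)$ have at most $t-1$ common neighbors. As in the Kővári–Sós–Turán argument, the number $H$ of heavy vertices therefore satisfies
$$
H\binom{\lceil k^{1-15\varepsilon}\rceil}{t}\le(t-1)\binom bt .
$$
So $H=O_t(k^{3/4})$. Since $K^2\le k^{0.15}$, we get
$$
H\cdot2K^2/Q\le1. \tag{9}
$$
This is the only use of the excluded subgraph.

For each set $R$ of $z$ colors, let
$$
Y_{v,j,R}=\sum_{x\text{ light}}\ \sum_{u\in B_j(v)}\ \sum_{c\in R}\Delta_x(u,\pi_{vu}c),\qquad\text{with threshold }bz.
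$$
Suppose that the light vertex $x$ is a regular parent of $n_x$ members of $B_j(v)$. Then the increment at step $x$ lies in an interval of length $Kn_x$. We have $n_x\le k^{1-15\varepsilon}$ and $\sum_xn_x\le bD\le k^3$. So the support has at most $N$ steps, and
$$
\alpha\le\exp\Big(-\frac{2b^2z^2}{K^2k^{1-15\varepsilon}\,bD}\Big)\le\exp\big(-k^{1+\varepsilon}/\ln k\big).
$$

By (6), a vertex is a regular parent of at most $Jk^2e^k$ others. The total $\alpha$ of this family at a given step is thus at most
$$
(Jk^2e^k)^2\,2^Q\exp\big(-k^{1+\varepsilon}/\ln k\big). \tag{10}
$$

Both (8) and (10) are $o(k^{-3})$. Lemma IV.3 gives a trajectory on which all these martingales end below their thresholds.

### E. The process does not halt

Suppose that on this trajectory the process halts at $v$. We first show that, for each $j\ge1$, fewer than $z$ colors of $v$ have exposure greater than $\varepsilon$ at the end of block $j$.

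Otherwise let $R$ consist of $z$ such colors. Every parent $u$ was processed without halting, so $p_u\le2w_u/Q$, where $w_u$ denotes the final weights of $u$. Hence
$$
\sum_{u\in B_j(v)}\sum_{c\in R}w_u(\pi_{vu}c)>\tfrac12\varepsilon Qz=3bz.
$$
On the other hand, $w_u(a)\le1+\sum_x\Delta_x(u,a)$, and by (9) the heavy vertices contribute at most 1 to this last sum. The same double sum is therefore at most $2bz+Y_{v,j,R}<3bz$, a contradiction.

We can now bound the weight that $v$ has lost. The parents in $B_0(v)$ act while all weights of $v$ are at most 1, so they remove at most $b$. Discards remove at most $JzK$. The remaining changes remove at most $\sum_j\tau_j<Q/4$. Since $JzK=o(k)$,
$$
W_v\ge Q-b-JzK-Q/4>Q/2.
$$
This contradicts the halt and proves Theorem IV.1. ∎

### F. Consequences

*Proof of Theorem II.4.* By Sec. III B, the graph is $k$-sparse with $k=24q$. If $k$ is large enough for Theorem IV.1, then $\chi_{DP}\le11520\,tq$.

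Otherwise $k$ is bounded in terms of $t$. By (1) and (2), every subgraph has average degree at most $3k\ln k$. Greedy coloring then gives $\chi_{DP}\le3k\ln k+1=O_t(q)$. ∎

*Proof of Corollary II.6.* Part (a) combines Theorems II.3 and II.4.

For (b), let $G$ have $n$ vertices. For $q=3,4,\dots$, apply $\Lambda_q$ to the fully frozen state $\lceil\log_2n\rceil+2$ times. After each application, round all entries up to multiples of $1/(16n)$. Return the first $q$ for which all final entries are below $1/2$. Each value of $f_q$ can be computed exactly in polynomial time by inclusion–exclusion.

If $q>20\chi_{DP}$, one rounded application sends $\|\rho\|$ to at most $\frac12\|\rho\|+\frac1{16}$. The final norm is then at most $3/8$, so the search stops by $q=20\chi_{DP}+1\le20n+1$.

Rounding up preserves the box of Proposition III.2. So $G$ is $24q$-sparse for the returned value of $q$, and $\chi_{DP}\le C_tq$ as above.

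For (c), a bipartite $F$ is contained in some $K_{t,t}$, and Theorem II.4 applies. If $F$ is not bipartite, the graphs of Theorem II.5(b), proved below, are $F$-free. ∎

## V. TWO EXAMPLES

In both examples we start from the fully frozen state and let $r_v$ be the upper limit of $\max_u\rho_{v\to u}$ along the iteration. Since $P_{q-1}$ is monotone and continuous, Lemma II.7(a,b) gives
$$
r_v\le qP_{q-1}\big((r_u)_{u\sim v}\big)\le\varphi\Big(\sum_{u\sim v}r_u\Big),
\qquad
\varphi(y)=q\big(1-e^{-y/(q-2)}\big)^{q-1}. \tag{11}
$$
We call $\sum_{u\sim v}r_u$ the *input* of $v$. The surveys collapse if $r\equiv0$.

### A. Large girth: proof of Theorem II.5(a)

We may assume $g\ge4$ and $\delta<1$. Put $d=\lfloor(1-\delta/2)q\ln q\rfloor$. By Allen, Dhawan and Noel [12, Theorem 1.4, with $n=d^g$], there is a $d$-degenerate graph $G_0$ with at most $d^g$ vertices, girth at least $g$, and $\chi(G_0)\ge(1-o(1))d/\ln d$.

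We now repeat the Descartes construction in the form of [10]. Given $G_i$, take a $|V(G_i)|$-uniform hypergraph of girth at least $g$ and chromatic number greater than $\chi(G_i)$, which exists by [20]. Its vertices form a new independent set, of *level* $i+1$. Each hyperedge is joined by a perfect matching to its own copy of $G_i$.

The resulting graph $G_{i+1}$ has girth at least $g$ [10]. Any coloring with $\chi(G_i)$ colors has a monochromatic hyperedge, so $\chi(G_{i+1})>\chi(G_i)$. Hence $G=G_{q-2}$ has $\chi(G)\ge(2-\delta)q$ for large $q$.

The vertices of level 0 form copies of $G_0$, and each has $q-2$ neighbors outside its copy. Put $\vartheta=\varphi(d+q)$. For large $q$ we have $\vartheta\le q\exp(-q^{\delta/4})$, so $d^g\vartheta<1$.

Go backwards through a degeneracy order of a copy. A vertex has at most $d$ earlier neighbors in the copy, and by induction its later neighbors have $r\le\vartheta$. Its input is thus at most $d+q$, and it has $r\le\vartheta$ as well.

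Let $\mu$ be the maximum of $r$ on level 0. At such a vertex, covering $q-1$ boxes requires a ball from a neighbor in the same copy. Taking a union bound over this neighbor in (11), and conditioning on its ball being thrown, gives $\mu\le d^g\mu\vartheta$. Hence $\mu=0$.

A vertex of positive level has no neighbors on its own level and fewer than $q-1$ on higher levels. By (11) and induction on the level, $r\equiv0$. ∎

### B. Bipartite graphs: proof of Theorem II.5(b)

Vertices with the same neighbors can be made to share one short list of available colors. There are few such lists, so the instance can afford to anticipate all of them. We use this to exhaust a palette one piece at a time.

Put
$$
k=\Big\lfloor\frac{q-2}8\Big\rfloor,\quad S=\big\lfloor\tfrac12\log_2\ln k\big\rfloor,\quad Q=Sk,\quad D=\lceil k\ln k\rceil,\quad \ell=\lceil2Qk^{-1/S}\rceil.
$$
For $1\le i\le S$ put $m_i=4k\,2^i$ and $\lambda_i=k\exp(-2^i)$. Since $\lambda_i\ge ke^{-\sqrt{\ln k}}$, we have $\ell\le k$ and $\ell\ln Q=o(\lambda_i)$, uniformly in $i$. Split $[Q]$ into sets $R_1,\dots,R_S$ of size $k$.

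*Gadgets.* A gadget of level $i$ consists of a set $X$ of $D$ vertices and of $a=\lceil D\log_2Q\rceil+1$ disjoint *classes*, each with $m_i$ vertices. Every class vertex is joined to all of $X$. For each $x\in X$ and each class, choose one random permutation and use it on all the edges from $x$ to that class.

For a fixed coloring of $X$, the members of a class have the same list of available colors. Its expected size is $Q(1-1/Q)^D\le\ell/2$. So all $a$ classes have lists longer than $\ell$ with probability at most $2^{-a}<Q^{-D}$. We can therefore fix the permutations so that, for every coloring of $X$, some class has at most $\ell$ available colors.

*Tests.* A test of level $i$ is a class $T$ together with permutations $(\gamma_u)_{u\in T}$ of $[Q]$. A coloring *triggers* the test if $R_i\subseteq\{\gamma_u(s_u):u\in T\}$.

For each class $T$ and each $\ell$-set $I\subseteq[Q]$, draw $\lceil4m_ie^{2\lambda_i}\ln Q\rceil$ independent tests. In each of them, the $\gamma_u$ are independent and uniform among the permutations that map $I$ into $R_i$.

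By Lemma II.7(d), a fixed coloring of $T$ with colors from $I$ triggers each such test with probability $P_k(m_i)\ge\frac12e^{-2\lambda_i}$. It triggers none of them with probability at most $Q^{-2m_i}$. There are at most $Q^{m_i}$ such colorings. So the tests can be fixed in such a way that every solution of the gadget triggers one. Their total number is at most
$$
aQ^\ell\,\lceil4m_ie^{2\lambda_i}\ln Q\rceil\le e^{3\lambda_i}.
$$

*The graph.* Take a rooted tree of depth $S$. Each node at depth $i-1$ carries its own gadget of level $i$, and has one child for each test of that gadget. Each leaf becomes a new vertex $v$, joined to the classes of the $S$ tests along its path. The edge from $v$ to a member $u$ of such a class forbids $s_v=\gamma_u(s_u)$.

The graph $G$ consists of the gadgets and these leaves. It is bipartite, with the class vertices on one side.

Given solutions of all the gadgets, follow triggered tests from the root. At the leaf so reached, every color is forbidden. Hence $\chi_{DP}(G)>Sk\ge\frac1{12}q\ln\ln q$ for large $q$.

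*Collapse.* Leaves and vertices of the sets $X$ have degree at most $k^3$. A class vertex of level $i$ has $D$ neighbors in $X$ and is adjacent to at most $\prod_{j\ge i}e^{3\lambda_j}\le e^{4\lambda_i}$ leaves. Since $q-2\ge8k$, we also have
$$
\varphi(y)\le q\exp\big(-8ke^{-y/(8k)}\big).
$$

We show by downward induction on $i$ that class vertices of level $i$ have $r\le k^{-3}$. Assume this for all levels above $i$. A leaf then has input at most
$$
m_1+\dots+m_i+1\le8k\,2^i,
$$
so it has $r\le qe^{-8\lambda_i}$. A class vertex of level $i$ therefore has input at most $D+qe^{-4\lambda_i}\le2k\ln k$. So it has $r\le q\exp(-8k^{3/4})\le k^{-3}$, as claimed.

Leaves and vertices of the sets $X$ now have input at most 1, so they have $r\le\varphi(1)\le e^{-q}$. All degrees are at most $e^k$, so the class vertices also have input at most 1. Thus $\mu=\max_vr_v\le e^{-q}$. A last use of (11) gives
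$$
\mu\le q(e^k\mu)^{q-1}\le qe^{2k}\mu^2\le qe^{2k-q}\mu,
$$
and so $\mu=0$. ∎

## VI. WHAT'S NEXT

The first remaining question is the value of the constant. For graphs of large girth and large $q$, Theorem II.5(a) shows that the factor in Theorem II.4 cannot be less than 2. It would be interesting to know whether $2+o(1)$ is correct.

For triangle-free graphs, Theorem II.5(b) shows that SP can underestimate $\chi_{DP}$ by a factor of order $\ln\ln q$. We have not proved a matching upper bound.

Corollary II.6(b) estimates the number of colors but does not produce a coloring, because Lemma IV.3 is used only for existence. We also make no claim about the SP-guided decimation of [1]. Fixing variables breaks the color symmetry, so an analysis of that algorithm would need a version of Sec. III for asymmetric surveys.
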